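# Nonparametric Deconvolution and Denoising with Noisy Error Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific measurements come with error bars, and the error bars are themselves estimates. We determine what this costs in density deconvolution when the noise is Gaussian and each noise level is reported with log-normal error. With exact error bars, the minimax $L_2$ rate for a density of Sobolev smoothness $\beta$ is $(\log N)^{-\beta/2}$. Any fixed amount of log-normal error makes this rate unattainable. If the noise level is independent of the signal, the minimax rate is $(\log N/\log\log\log N)^{-\beta/2}$. If it may depend on the signal, the rate is $(\log N/\log\log N)^{-\beta/2}$ when noise levels are bounded away from zero, and $(\log N)^{-3\beta/8}$ when they are not. In all three cases the classical rate returns if and only if the relative error of the error bars is $O((\log N)^{-1/2})$. A convolutional maximum mean discrepancy (convMMD) estimator with a fixed kernel attains these rates, provided that it simulates the error bars along with the measurements. The same fit gives an empirical Bayes denoiser with nearly parametric excess risk on compact sets.

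## 1 Introduction

A scientific catalog usually lists a measured value and an error bar for every object. Methods for recovering the population behind the catalog treat the value as noisy and the error bar as exact. Yet both come from the same imperfect pipeline, and particle physicists already model such errors on errors [1]. The true noise level may also be related to the quantity being measured, as when faint sources are measured less accurately than bright ones. Dependence of this kind matters both in deconvolution [2] and in empirical Bayes inference [3].

Vashistha, Sarkar and Farahi [4] recently developed nonparametric deconvolution and denoising based on the convMMD loss of [5]. Their theory assumes a known noise law and gives the $L_2$ rate $(\log N)^{-\beta/2}$ for Gaussian noise. One of their experiments goes further. It multiplies each noise level by an independent log-normal factor, gives the corrupted levels to the estimator, and finds only a modest loss of accuracy [4, Section 4 and Appendix E.3]. We take this experiment as a statistical model and ask: *how well can any method recover the latent density from noisy measurements with noisy error bars?*

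Existing theory does not answer this question. The classical rates [6, 7] assume a known noise law. Heteroscedastic extensions assume known individual laws or use replicates [8, 9]. Gaussian replicates give chi-squared variance estimates, for which McIntyre and Stefanski [10] constructed an exactly unbiased deconvolution formula. An unknown variance common to all observations is studied in [11]. The error bars on their own pose a multiplicative deconvolution problem [12], but the measurements also carry information about the noise levels. For denoising, there is a Tweedie formula with chi-squared variance estimates [13]. We know of no earlier minimax rate for the latent density under log-normal error bars.

Our main contribution is a set of matching upper and lower bounds, in every dimension and for every smoothness. They separate three regimes, each strictly slower than the classical one, and they identify how precise the error bars must be for the loss to disappear. On the methodological side, convMMD attains all three rates once the error bars are treated as data to be simulated. We also show that denoising remains nearly parametric in all three regimes.

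## 2 Method

### 2.1 Problem Setup: Noisy Error Bars

Let $(X_i,\phi_i)$, $i=1,\dots,N$, be i.i.d. pairs with unknown law $G$. Here $X_i\in\mathbb R^d$ is a latent value with density $p_G$, and $\phi_i>0$ is its noise level. We observe

$$
\widetilde X_i=X_i+\phi_iZ_i,\qquad \widehat\phi_i=\phi_i\exp(\delta\xi_i-\delta^2/2). \tag{1}
$$

The variables $Z_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,1)$ are independent of each other and of everything else. The relative error $\delta$ is known. On the logarithmic scale, put

$$
u_i=\log(1/\phi_i),\qquad V_i=\log(1/\widehat\phi_i)-\delta^2/2,
$$

so that $V_i\mid u_i\sim\mathcal N(u_i,\delta^2)$. We identify $\phi$ with $e^{-u}$ throughout, and write $P_G$ for the law of $(\widetilde X,V)$.

For $0\le a<1$, let $\mathcal G_a$ be the set of laws $G$ with

$$
\|p_G\|_{H^\beta}\le M,\qquad \mathbb E|X|\le M,\qquad a\le\phi\le1 .
$$

Let $\mathcal G_a^\perp\subset\mathcal G_a$ consist of the laws under which $X$ and $\phi$ are independent, as they are in [4]. The minimax risk over a class $\mathcal G$ is

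$$
\mathcal R_N(\mathcal G)=\inf_{\widehat p}\ \sup_{G\in\mathcal G}\ \mathbb E_G\|\widehat p-p_G\|_2 .
$$

### 2.2 Joint convMMD Estimation

Using the reported error bars as if they were exact does not give a consistent method. To see this, let $m$ and $\widehat m$ be the laws of $\phi Z$ and $\widehat\phi Z$. Suppose that $X$ is independent of $\phi$ and has density $p=p'*\widehat m$, with $p'$ Gaussian. Such a method seeks $q$ with $q*\widehat m=p*m$. The wrong density $q=p'*m$ solves this equation. The true density does not, because $\mathbb E\widehat\phi^2=e^{\delta^2}\mathbb E\phi^2$.

We instead fit a generative model for the pair $(X,\phi)$ and pass its samples through both equations in (1). We use the fixed kernel

$$
k\big((x,v),(x',v')\big)=k_0(x-x')\big(1+e^{-|v-v'|}\big),
$$

where $k_0$ is the Laplace kernel or any other kernel satisfying Assumption A.2. Let $\widehat P_N$ be the empirical law of the pairs $(\widetilde X_i,V_i)$. The *joint convMMD estimator* over $\mathcal G$ is any measurable $\widehat G\in\mathcal G$ with

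$$
\operatorname{MMD}_k(\widehat P_N,P_{\widehat G})\le\inf_{G'\in\mathcal G}\operatorname{MMD}_k(\widehat P_N,P_{G'})+N^{-1/2}. \tag{2}
$$

One can always choose it from a countable subset that is dense for this distance. The density estimate is $p_{\widehat G}$.

### 2.3 Empirical Bayes Denoising

The oracle denoiser knows $G$, but sees only the measurement and its reported error bar:

$$
\widehat x^*(x,v)=\mathbb E_G[X\mid\widetilde X=x,V=v].
$$

The empirical Bayes denoiser $\widehat x^{\mathrm{EB}}$ is the same posterior mean computed under $\widehat G$.

## 3 Theoretical Guarantees

The assumptions are listed in Appendix A, and all proofs are in Appendix B.

### 3.1 Nonparametric Guarantees

**Theorem 3.1 (Minimax rates with noisy error bars).** *Suppose that Assumptions A.1 and A.2 hold, and fix $\delta>0$. In each case below,*

$$
\mathcal R_N(\mathcal G)\asymp T_N^{-\beta/2},
$$

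*and the joint convMMD estimator over $\mathcal G$ attains this rate.*

**Case A (Independent noise levels):** *if $\mathcal G=\mathcal G_a^\perp$ with $0\le a<1$, then*
$$T_N=\frac{\log N}{\log\log\log N}.$$

**Case B (Dependent noise levels, bounded away from zero):** *if $\mathcal G=\mathcal G_a$ with $0<a<1$, then*
$$T_N=\frac{\log N}{\log\log N}.$$

**Case C (Dependent noise levels, no lower bound):** *if $\mathcal G=\mathcal G_0$, then*
$$T_N=(\log N)^{3/4}.$$

**Remark 3.2.** With exact error bars, allowing more accurate measurements costs nothing. Here it changes the exponent from $\beta/2$ to $3\beta/8$. The reason is that an oscillation in the density of the noisiest objects can be cancelled by exponentially smaller oscillations among better measured objects. Noisy error bars cannot separate these groups finely enough to reveal the cancellation. Our construction matches on the order of $\log N$ moments of $u$ on an interval of length $\sqrt{\log N}$. The logarithm of the required weights is of the order of the number of moments divided by the square root of the length, which is $(\log N)^{3/4}$.

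**Remark 3.3.** In Case A the measurements help to calibrate their own error bars. They reveal even powers of $\phi$ up to order $\log N/\log\log N$, and the error bars supply the fractional powers in between. Together these control polynomials in $\phi^{2/Q}$, with $Q\approx\log\log N$, up to degree of order $\log N/\log\log\log N$.

The form of the error in the error bars is essential. Suppose instead that $\widehat\phi=\phi|\xi|$, a chi-squared estimate with a single degree of freedom. Then, as in [10], $e^{it\cdot\widetilde X}\cosh(|t|\widehat\phi)$ is unbiased for $\mathbb Ee^{it\cdot X}$, with variance at most $e^{2|t|^2}$. This gives the classical rate even over $\mathcal G_0$. Asymptotically, a log-normal error of one percent is therefore worse than estimating each variance from one residual.

**Theorem 3.4 (Required precision of the error bars).** *Suppose that Assumptions A.1 and A.2 hold, and let $\delta=\delta_N\in[0,1]$. For every class $\mathcal G$ in Theorem 3.1,*

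$$
\mathcal R_N(\mathcal G)=O\big((\log N)^{-\beta/2}\big)\quad\Longleftrightarrow\quad\delta_N=O\big((\log N)^{-1/2}\big).
$$

*When this condition holds, joint convMMD attains the rate.*

### 3.2 Empirical Bayes Denoising Guarantees

**Theorem 3.5 (Shifted Tweedie formula and denoising rate).** *Under the conditions of Theorem 3.1, let $G\in\mathcal G$ and let $f_G$ be the density of $P_G$. Then*

$$
\widehat x^*(x,v)=x+e^{2\delta^2-2v}\,\frac{\nabla_xf_G(x,v-2\delta^2)}{f_G(x,v)}. \tag{3}
$$

*For every compact $\mathcal K\subset\mathbb R^{d+1}$ and every $\epsilon>0$,*

$$
\int_{\mathcal K}|\widehat x^{\mathrm{EB}}-\widehat x^*|^2\,dP_G=O_p(N^{-1+\epsilon}).
$$

Formula (3) differs from the usual Tweedie formula [14] in that the gradient is evaluated at an inflated error bar. The loss is the analogue of that in [4, Theorem 3.7], which gives a logarithmic bound for known Gaussian noise. The authors of [4] suggest that Tweedie's formula may lead to faster rates. Theorem 3.5 obtains such a rate even when the noise levels are unknown.

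## 4 Conclusion

Log-normal error in the error bars always slows down deconvolution, but the size of the loss depends on how noise levels relate to signals. Under independence it is only a power of $\log\log\log N$. Under arbitrary dependence it can change the exponent of the rate. In every case, simulating the error bars with the measurements is enough to make convMMD rate optimal.

**Limitations.** We assume that $\delta$ is known and that the optimization problem (2) is solved globally. The results are asymptotic, and iterated logarithms vary too slowly to predict performance at a given sample size. The upper bounds apply in particular to compactly supported densities, which are assumed in [4]. The lower bounds use densities of unbounded support, as is classical [7]. Under a known support bound, even Gaussian deconvolution with exact noise levels has different rates [15], and we do not determine the minimax rates for that class.

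## A Assumptions

**Notation.** Put $n=\log N$, $L=\log(1/a)\in(0,\infty]$ and $A=\lceil\beta+d\rceil$. For a frequency $t\in\mathbb R^d$ we always write $s=|t|^2/2$. The centered Gaussian density with covariance $\sigma^2I$ is $\gamma_{\sigma^2}$, and $\|\lambda\|$ is the total variation norm of a signed measure. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. Positive constants $c,C$ may depend on $d,\beta,M,a,k_0$ and, unless stated otherwise, on $\delta$. All estimates are for sufficiently large $N$, uniformly over the class.

**Assumption A.1 (Model and smoothness).** The data follow (1), $\beta>0$, and $M\ge M_0(d,\beta)$. The constant $M_0\ge1$ is large enough for the classes to contain the densities constructed in Sections B.5 and B.6.

**Assumption A.2 (Ordinary-smooth kernel).** We have $k_0(x)=\int e^{it\cdot x}\widehat k_0(t)\,dt$, where $\widehat k_0$ is even, integrable and at least $c(1+|t|)^{-\nu}$ for some $\nu$.

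## B Proofs

We use three classical facts about polynomials of degree at most $J\ge1$.

**(P1)** A polynomial bounded by $1$ on $[0,1]$ has coefficient norm at most $C^J$. This follows from its Chebyshev expansion.

**(P2)** Let $u_0$ lie outside an interval $I$, at distance $\theta|I|$ from it. There is a signed measure $\lambda$ on the $J+1$ Chebyshev extrema of $I$ such that $\int P\,d\lambda=P(u_0)$ for every polynomial $P$, and $\|\lambda\|\le e^{2J\sqrt\theta}$. Indeed, the Lagrange weights alternate in sign, so their absolute sum is the Chebyshev value $\cosh(2J\operatorname{arsinh}\sqrt\theta)$.

**(P3)** (Jackson's theorem.) Every $f\in C^B[0,1]$ is uniformly within $C_BJ^{-B}\|f\|_{C^B}$ of a polynomial.

### B.1 Reduction of the Upper Bounds to Stability

Call $G,\bar G\in\mathcal G$ *close* if $\operatorname{MMD}_k(P_G,P_{\bar G})\le N^{-1/3}$. Let $\psi$ and $\bar\psi$ be the characteristic functions of $p_G$ and $p_{\bar G}$. With $T=T_N$, we will show that every close pair satisfies

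$$
|\psi(t)-\bar\psi(t)|\le CT^{-A}\qquad\text{whenever }s\le cT. \tag{4}
$$

This suffices. By Plancherel's theorem and the Sobolev bound, (4) gives

$$
\|p_G-p_{\bar G}\|_2^2\le CT^{d/2-2A}+CT^{-\beta}\le CT^{-\beta}.
$$

Since $k$ is bounded, $\mathbb E\operatorname{MMD}_k^2(\widehat P_N,P_G)\le C/N$. As in [4, Theorem 3.1], the triangle inequality and (2) then give

$$
\mathbb E\operatorname{MMD}_k(P_{\widehat G},P_G)\le CN^{-1/2}. \tag{5}
$$

So $\widehat G$ and $G$ are close except with probability $CN^{-1/6}$, and on that event the loss is still at most $CM$.

For a function $w$ on $\mathbb R$, put $W(u)=\mathbb Ew(u+\delta\xi)$. Conditioning on $(X,\phi)$ gives

$$
\mathbb E_G\big[e^{it\cdot\widetilde X}w(V)\big]=\mathbb E_G\big[e^{it\cdot X}e^{-s\phi^2}W(u)\big]. \tag{6}
$$

Let $D_w(t)$ be the difference between the values of (6) under $G$ and $\bar G$. If $w=w_\infty+w_0$, with $w_\infty$ constant and $w_0\in H^1(\mathbb R)$, put $\|w\|_\circ=|w_\infty|+\|w_0\|_{H^1}$. Set $\kappa=1/(2d+4)$.

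**Lemma B.1.** *Let $G,\bar G\in\mathcal G_0$ be close, and let $|t|\le n$.*

*(i) $|D_w(t)|\le N^{-\kappa}\|w\|_\circ$, uniformly in $\delta\ge0$.*

*(ii) For fixed $\delta>0$ and all $r\in\{0\}\cup[1/n,2]$,*
$$
\big|(\mathbb E_G-\mathbb E_{\bar G})\big[e^{it\cdot X}e^{-s\phi^2}\phi^r\big]\big|\le N^{-\kappa/2}.
$$

*Proof.* (i) Let $\Delta(t,\omega)$ be the difference of the characteristic functions of $P_G$ and $P_{\bar G}$. Then

$$
\operatorname{MMD}_k^2=\int\widehat k_0(t)\left(|\Delta(t,0)|^2+\int\frac{|\Delta(t,\omega)|^2}{\pi(1+\omega^2)}\,d\omega\right)dt. \tag{7}
$$

Take $\|w\|_\circ=1$. Fourier inversion for $w_0$ and the Cauchy–Schwarz inequality give $\int|D_w|^2\widehat k_0\le CN^{-2/3}$. Since $\|w\|_\infty\le C$ and $\mathbb E|\widetilde X|\le C$, the function $D_w$ is bounded by $C$ and is $C$-Lipschitz. Hence $|D_w|\ge|D_w(t)|/2$ on a ball of radius $c|D_w(t)|\le1$ about $t$. It follows that $|D_w(t)|^{d+2}\le Cn^\nu N^{-2/3}$, which proves (i).

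(ii) For $r=0$ take $w=1$. Otherwise take $w(v)=e^{-rv-r^2\delta^2/2}$, so that $W(u)=\phi^r$. Put $v_0=2\delta\sqrt n$. Let $w_1$ be $w$ multiplied by the piecewise linear cutoff that vanishes for $v\le-v_0-1$ and equals $1$ for $v\ge-v_0$. Then $\|w_1\|_{H^1}\le C\sqrt n\,e^{2v_0}=N^{o(1)}$. Since $u\ge0$,

$$
\mathbb E|w(V)-w_1(V)|\le\big(\mathbb Ew(V)^2\big)^{1/2}\,\mathbb P(\delta\xi<-v_0)^{1/2}\le C/N .
$$

Now apply (i) to $w_1$. ∎

### B.2 Upper Bound in Case C

We prove (4) over $\mathcal G_0$ with

$$
R=1+\delta\sqrt n,\qquad T=n/\sqrt R,
$$

uniformly for $\delta$ in a bounded subset of $[0,\infty)$. For fixed $\delta>0$ this gives $T\asymp n^{3/4}$. For $\delta=O(n^{-1/2})$ it gives $T\asymp n$, which proves the sufficiency part of Theorem 3.4.

By (6), we need a function $w$ of moderate norm for which $W(u)$ approximates $\exp(se^{-2u})$ on $[0,\infty)$. We build $W$ from the functions $\cos(\omega\sqrt{u^2+2Ru})$, which are Akhiezer's analogues of Chebyshev polynomials for two half-lines.

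**Approximation.** On the strip $|\operatorname{Im}y|\le\sqrt R/2$, define

$$
U(y)=\sqrt{y^2+R^2}-R,\qquad F(y)=\exp\big(se^{-2U(y)}\big)-1 .
$$

There $\operatorname{Re}(y^2+R^2)\ge(\operatorname{Re}y)^2+R^2-R/4>0$. Using $\operatorname{Re}\sqrt\zeta\ge\sqrt{\operatorname{Re}\zeta}$, we get

$$
\operatorname{Re}U(y)\ge\max\{-1/4,\ |\operatorname{Re}y|-R\}.
$$

Thus $F$ is even and analytic, and $|F|\le e^{3s}e^{-2\operatorname{Re}U}$. The integral of $|F|$ along each horizontal line is at most $CRe^{3s}$. Shifting the contour in the Fourier transform gives, for real $y$,

$$
F(y)=\int_0^\infty\widehat F(\omega)\cos(\omega y)\,d\omega,\qquad|\widehat F(\omega)|\le CRe^{3s-\omega\sqrt R/2}.
$$

Put $\epsilon=\kappa/6$ and $\Omega=\epsilon n/R$. Let $F_\Omega$ be this integral truncated at $\Omega$, and set

$$
W(u)=1+F_\Omega\big(\sqrt{u^2+2Ru}\big).
$$

For $u\ge0$ we have $U(\sqrt{u^2+2Ru})=u$. Since $\Omega\sqrt R=\epsilon T$, it follows for $s\le\epsilon T/12$ that

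$$
\sup_{u\ge0}\big|W(u)-\exp(se^{-2u})\big|\le C\sqrt R\,e^{-\epsilon T/4}. \tag{8}
$$

**Norm bound.** Because $F_\Omega$ is even, $W$ is entire, and it has exponential type at most $\Omega$. For $u\ge0$ and for $u\le-2R$, the variable $y=\sqrt{u^2+2Ru}$ is real and $|du/dy|\le1$. For $-2R\le u\le0$ it is imaginary, with $|y|\le R$. Therefore

$$
\|W-1\|_{L_2(\mathbb R)}\le\|F_\Omega\|_2+\sqrt{2R}\,e^{\Omega R}\|\widehat F\|_1\le CRe^{3s+\epsilon n}.
$$

By the Paley–Wiener theorem, the Fourier transform of $W-1$ is supported in $[-\Omega,\Omega]$. Multiply it by $e^{\delta^2\omega^2/2}$ and invert to define $w-1$. Then $\mathbb Ew(u+\delta\xi)=W(u)$. Since $\delta\Omega\le\epsilon\sqrt n$,

$$
\|w\|_\circ\le1+(1+\Omega)e^{\epsilon^2n/2}\|W-1\|_2\le N^{3\epsilon}=N^{\kappa/2}.
$$

Combining (6), (8) and Lemma B.1(i) gives

$$
|\psi(t)-\bar\psi(t)|\le C\sqrt R\,e^{-\epsilon T/4}+N^{-\kappa/2}.
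$$

As $cn^{3/4}\le T\le n$, this proves (4). ∎

### B.3 Upper Bound in Case B

Here $L<\infty$. Put $y=\phi^{1/n}$, so that $0\le1-y\le L/n$. The function $\exp(sy^{2n})$ is analytic and bounded by $e^{Cs}$ on the disc $|y-1|\le2L/n$. Let $P$ be its Taylor polynomial at $1$ of degree $J=\lfloor\kappa n/(8\log n)\rfloor$. Cauchy's estimates give

$$
|P(\phi^{1/n})-e^{s\phi^2}|\le e^{Cs}2^{-J}\qquad(a\le\phi\le1).
$$

They also bound the coefficient norm of $P$ by $e^{Cs}\sum_{j\le J}(n/L)^j\le e^{Cs}N^{\kappa/4}$. Applying Lemma B.1(ii) to each power $\phi^{j/n}$ yields

$$
|\psi(t)-\bar\psi(t)|\le e^{Cs}\big(2^{1-J}+N^{-\kappa/4}\big).
$$

For $s\le cJ$ with $c$ small, the right side is exponentially small in $J$. This proves (4). ∎

### B.4 Upper Bound in Case A

Let $T=n/\log\log n$, and let $G=p\otimes g$ and $\bar G=\bar p\otimes\bar g$ be close. Define

$$
\mathcal L_r(s)=\int\phi^re^{-s\phi^2}dg,\qquad dg^{(s)}=\frac{e^{-s\phi^2}dg}{\mathcal L_0(s)},
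$$

and define the barred quantities in the same way. Note that $\mathcal L_0(s)\ge e^{-s}$. Lemma B.1(ii) now reads

$$
|\psi(t)\mathcal L_r(s)-\bar\psi(t)\bar{\mathcal L}_r(s)|\le N^{-\kappa/2}. \tag{9}
$$

The first lemma removes the unknown factors $\psi$ and $\bar\psi$ from (9). It combines a logarithmic derivative, as in arguments of Kotlarski type [16, 17], with polynomial extrapolation from a short interval, as in [18].

**Lemma B.2 (Moments of the tilted laws).** *Suppose that $s_0=|t_0|^2/2\le T$ and $|\psi(t_0)|\ge n^{-A}$. Then for $r\in\{0\}\cup[1/n,2]$ and all integers $0\le l\le cn/\log n$,*

$$
\left|\int\phi^{r+2l}\,d\big(g^{(s_0)}-\bar g^{(s_0)}\big)\right|\le N^{-\kappa/7}.
$$

*Proof.* Put $\eta=n^{-2A}/(8M^2)$. The function $\psi$ is $M$-Lipschitz. Moving radially outward from $t_0$, we therefore find for each $s\in[s_0,s_0+\eta]$ a frequency $t$ with $|t|^2/2=s$ and $|\psi(t)|\ge n^{-A}/2$. Since $T=o(n)$, we have $|\psi(t)|\mathcal L_0(s)\ge N^{-o(1)}$ there.

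Let $\mu_r=\mathcal L_r/\mathcal L_0\in[0,1]$. The identity

$$
\psi\mathcal L_0(\mu_r-\bar\mu_r)=(\psi\mathcal L_r-\bar\psi\bar{\mathcal L}_r)-\bar\mu_r(\psi\mathcal L_0-\bar\psi\bar{\mathcal L}_0)
$$

and (9) give $|\mu_r-\bar\mu_r|\le N^{-\kappa/3}$ on $[s_0,s_0+\eta]$. Since $(\log\mathcal L_0)'=-\mu_2$,

$$
\int\phi^re^{-z\phi^2}dg^{(s_0)}=\mu_r(s_0+z)\exp\Big(-\int_{s_0}^{s_0+z}\mu_2\Big).
$$

Hence the function $H(z)=\int\phi^re^{-z\phi^2}d(g^{(s_0)}-\bar g^{(s_0)})$ satisfies $|H|\le2N^{-\kappa/3}$ on $[0,\eta]$.

All derivatives of $H$ are bounded by $2$ on this interval. Take $J=\lfloor\kappa n/(3\log(1/\eta))\rfloor\asymp n/\log n$, so that $\eta^{J+1}\le N^{-\kappa/3}$. The Taylor polynomial of $H$ at $0$ of degree $J$ is then bounded by $4N^{-\kappa/3}$ on $[0,\eta]$. By (P1),

$$
|H^{(l)}(0)|\le4\,l!\,\eta^{-l}C^JN^{-\kappa/3}\qquad(l\le J).
$$

For $l\le J/4$ we have $l!\,\eta^{-l}\le\eta^{-2l}\le N^{\kappa/6}$, and $C^J=N^{o(1)}$. Since $(-1)^lH^{(l)}(0)$ is the integral in the statement, the lemma follows. ∎

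The second lemma uses a ratio of polynomials, in the spirit of rational approximation to $e^{-x}$ on a half-line [19]. This is what allows $a=0$.

**Lemma B.3 (Rational approximation).** *Let $S$ and the integer $Q$ exceed a constant depending only on $A$, and let $0\le s\le S$. There are polynomials $W_1,W_2$ of degree at most $CS$ and coefficient norm at most $Q^{CS}$ such that, on $[0,1]$,*

$$
W_2\ge1,\qquad\left|\frac{W_1(y)}{e^{-sy^Q}W_2(y)}-1\right|\le S^{-A}.
$$

*Here $C$ depends only on $A$.*

*Proof.* The substitution $z=y/(y+Q(1-y))$ maps $[0,1]$ onto itself. In this variable,

$$
y^Q=f(z):=(1+x/Q)^{-Q},\qquad x=1/z-1 .
$$

Let $B=2A+4$ and $Q\ge2B$. Since $d/dz=-(1+x)^2\,d/dx$, for $j\le B$ we have

$$
|f^{(j)}(z)|\le C(1+x)^{2B}(1+x/Q)^{-Q}\le C(1+x)^{2B}\Big(1+\frac{x}{2B}\Big)^{-2B}\le C .
$$

This bound is uniform in $Q$. Apply (P3) with degrees $1,2,4,\dots,2^I$, where $2^I\asymp\sqrt S$, and take successive differences. This gives polynomials $f_0,\dots,f_I$ with

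$$
\deg f_i\le2^i,\qquad\|f_i\|_\infty\le C2^{-iB},\qquad s\Big\|f-\sum_if_i\Big\|_\infty\le CS^{-A-1}.
$$

Let $E_j$ be the Taylor polynomial of the exponential function of degree $j$. For $|\zeta|\le b$ we have $|E_j(\zeta)e^{-\zeta}-1|\le2^{-j}e^{3b}$. Choose $j_i=\lceil5s\|f_i\|_\infty+(A+2)\log_2S\rceil$, and put

$$
P=\prod_{i=0}^IE_{j_i}(-sf_i).
$$

Each of the $O(\log S)$ factors approximates $e^{-sf_i}$ with relative error at most $S^{-A-2}$. Thus $|Pe^{sf}-1|\le S^{-A}$ on $[0,1]$. Moreover,

$$
\deg P\le J:=\sum_i2^ij_i\le C\big(s+\sqrt S\log S\big)\le CS .
$$

Since $|P|\le2$, its coefficient norm is at most $C^J$ by (P1). The polynomials

$$
W_2(y)=(y+Q(1-y))^J,\qquad W_1(y)=W_2(y)P(z)
$$

have degree at most $J$ and coefficient norm at most $(CQ)^J$. They satisfy the stated inequalities. ∎

**Proof of (4).** Let $S=\epsilon T$, where $\epsilon>0$ is a small constant, and fix $t$ with $s\le S$. If both $|\psi(t)|$ and $|\bar\psi(t)|$ are below $n^{-A}$, there is nothing to prove. By symmetry, assume that $|\psi(t)|\ge n^{-A}$.

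Apply Lemma B.3 with $Q=\lceil\log n\rceil$ and $y=\phi^{2/Q}$. Put

$$
\alpha_1=\int W_1\,dg,\qquad\alpha_2=\int W_2\,dg^{(s)} .
$$

Then

$$
\alpha_1=(1+O(S^{-A}))\,\mathcal L_0(s)\,\alpha_2,\qquad\alpha_2\ge1,\qquad\alpha_1\ge e^{-s}/2=N^{-o(1)}, \tag{10}
$$

and the same holds for the barred quantities.

Each monomial of $W_1$ and $W_2$ has the form $\phi^{r+2l}$, with $r\in\{0,2/Q,\dots,2\}$ and $l\le CS/Q=o(n/\log n)$. Apply Lemma B.2 at frequency $0$ for $\alpha_1$, and at frequency $t$ for $\alpha_2$. For small $\epsilon$ this gives

$$
|\alpha_i-\bar\alpha_i|\le Q^{CS}N^{-\kappa/7}\le N^{C\epsilon-\kappa/7}\le N^{-\kappa/8}\qquad(i=1,2).
$$

By (10), $\mathcal L_0(s)/\bar{\mathcal L}_0(s)=1+O(S^{-A})$. Dividing (9), with $r=0$, by $\bar{\mathcal L}_0(s)$ now gives $|\psi(t)-\bar\psi(t)|\le CS^{-A}$. ∎

### B.5 Lower Bounds in Cases B and C

All lower bounds use two hypotheses built by moment matching, a technique familiar from [15, 20]. If $G_0,G_1\in\mathcal G$ satisfy $\|P_{G_1}-P_{G_0}\|=o(1/N)$, then the laws of the full samples are at total variation distance $o(1)$. Le Cam's inequality then gives

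$$
\mathcal R_N(\mathcal G)\ge c\|p_{G_1}-p_{G_0}\|_2. \tag{11}
$$

Fix a Schwartz probability density $b$ whose Fourier transform is supported in the unit ball. For large $\tau$, put

$$
h(x)=\tau^{-\beta}b(x)\cos(\tau x_1).
$$

Its Fourier transform is supported in the unit balls about $\pm\tau e_1$. Hence $\int h=0$, $\|h\|_2\asymp\tau^{-\beta}$ and $\|h\|_{H^\beta}\le C(d,\beta)$.

Let $b_*$ be the probability density proportional to $(1+|x|^2)^{-d-1}$. If $\widehat f$ is smooth and supported in at most two unit balls, integration by parts gives

$$
|f(x)|\le Cb_*(x)\max_{|\alpha|\le2d+2}\|\partial^\alpha\widehat f\|_\infty. \tag{12}
$$

**Matching moments.** Put $u_*=\min(1,L/2)$. For a large constant $B$, choose

$$
(\ell,J)=\big(L,\lceil Bn/\log n\rceil\big)\ \text{ in Case B},\qquad(\ell,J)=\big(\sqrt n,\lceil Bn\rceil\big)\ \text{ in Case C}.
$$

Let $\iota_0$ be the unit mass at $u=0$. By (P2), there is a signed measure $\lambda$ on $[u_*,\ell]$ with the same moments as $\iota_0$ up to order $J$, and

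$$
\|\lambda\|\le e^{CJ/\sqrt\ell}\le e^{CT_N}=N^{o(1)}.
$$

Use the Hermite expansion $\gamma_{\delta^2}(v-u)=\gamma_{\delta^2}(v)\sum_j\mathrm{He}_j(v/\delta)(u/\delta)^j/j!$ and the bound $\mathbb E|\mathrm{He}_j(\xi)|\le\sqrt{j!}$. For large $B$, in both cases,

$$
\|(\iota_0-\lambda)*\gamma_{\delta^2}\|_1\le(1+\|\lambda\|)\sum_{j>J}\Big(\frac{e\ell^2}{\delta^2j}\Big)^{j/2}\le N^{-2}. \tag{13}
$$

**The hypotheses.** For $u\ge u_*$, put $h_u=h*\gamma_{1-e^{-2u}}$. Define

$$
G_0(dx,du)=b_*(x)\,dx\ \frac12\Big(\iota_0+\frac{|\lambda|}{\|\lambda\|}\Big)(du),
$$

$$
G_1(dx,du)=G_0(dx,du)+h(x)\,dx\,\iota_0(du)-h_u(x)\,dx\,\lambda(du).
$$

The variance $1-e^{-2u}$ is bounded away from zero. The Fourier support of $h$ and (12) therefore give

$$
|h_u|\le e^{-c\tau^2}b_*,\qquad\|h_u\|_2\le e^{-c\tau^2}\|h\|_2,\qquad\|h_u\|_{H^\beta}\le e^{-c\tau^2}\|h\|_{H^\beta}.
$$

Take $\tau^2=C_1T_N$, with $C_1$ so large that $\|\lambda\|e^{-c\tau^2}\to0$. For large $N$ we also have $|h|\le b_*/2$. Thus $G_1$ is a probability measure, and $p_{G_1}\le2b_*$. Both laws lie in $\mathcal G_a$ when $M\ge M_0(d,\beta)$, and

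$$
\|p_{G_1}-p_{G_0}\|_2=(1+o(1))\|h\|_2\asymp T_N^{-\beta/2}.
$$

Finally, $h_u*\gamma_{\phi^2}=h*\gamma_1$ does not depend on $u$. The difference of the observed densities is therefore exactly

$$
(h*\gamma_1)(x)\cdot\big((\iota_0-\lambda)*\gamma_{\delta^2}\big)(v).
$$

By (13), its $L_1$ norm is at most $N^{-2}$. Now apply (11). ∎

### B.6 Lower Bound in Case A, and Necessity in Theorem 3.4

Put $\rho=\min(\tfrac14\log n,\ \delta\sqrt n)$. We show that, along any sequence on which $\rho\to\infty$,

$$
\mathcal R_N(\mathcal G_a^\perp)\ge c\,(n/\log\rho)^{-\beta/2}, \tag{14}
$$

with $c$ independent of $\delta$. For fixed $\delta>0$ this is the lower bound in Case A. If $\delta_N\sqrt n$ is unbounded, then (14) along a subsequence proves the necessity part of Theorem 3.4, because $\mathcal G_a\supset\mathcal G_a^\perp$.

**Two laws for the noise level.** Let $J=\lceil5n/\log\rho\rceil$ and $\tau^2=C_1J$, where $C_1$ is a large constant. Then $\tau\to\infty$, and eventually $\tau\le\sqrt n$. Put

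$$
K(u)=\exp(-\tau^2e^{-2u}/2),\qquad\ell=\min(1,L).
$$

We construct probability measures $g_0,g_1$ on $[0,\ell]$ such that, for all polynomials $P$ of degree at most $J$,

$$
\int P\,d(g_1-g_0)=0,\qquad\int PK\,d(2g_1-g_0)=0. \tag{15}
$$

Let $\pi_0$ and $\pi_1$ be the uniform laws on the $J+1$ Chebyshev extrema of $I_0=[0,\ell/3]$ and $I_1=[2\ell/3,\ell]$. Averaging (P2) gives signed measures $\pi_0'$ and $\pi_1'$ with the same moments up to order $J$ as $\pi_0$ and $\pi_1$, and with

$$
|\pi_0'|\le e^{4J}\pi_1,\qquad|\pi_1'|\le e^{4J}\pi_0 .
$$

Define

$$
\lambda_0=\frac{K(\ell/2)}{K}\,(\pi_0-\pi_0'),\qquad\lambda_1=\pi_1-\pi_1' .
$$

The ratio $K(\ell/2)/K$ is at least $e^{c\tau^2}$ on $I_0$ and at most $e^{-c\tau^2}$ on $I_1$. Choose $C_1$ so that $e^{c\tau^2}\ge2e^{4J}$. Then $\lambda_0+2\lambda_1$ and $\lambda_0+\lambda_1$ are nonnegative and nonzero. They have the same mass, because $\lambda_1$ has mass zero. Dividing by this mass defines $g_0$ and $g_1$, respectively. Now $g_1-g_0$ is a multiple of $\lambda_1$, and $2g_1-g_0$ is a multiple of $\lambda_0$. This proves (15).

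**The hypotheses.** Take

$$
G_0=(b+h)\otimes g_0,\qquad G_1=(b+2h)\otimes g_1 .
$$

For large $N$ both lie in $\mathcal G_a^\perp$, and their latent densities are at distance $\|h\|_2\asymp J^{-\beta/2}$. The difference of the observed densities is

$$
\int\Phi_0(u)\,d(g_1-g_0)+\int\Phi_1(u)K(u)\,d(2g_1-g_0), \tag{16}
$$

where $\Phi_0(u),\Phi_1(u)\in L_1(\mathbb R^{d+1})$ are given by

$$
\Phi_0(u)=(b*\gamma_{e^{-2u}})\otimes\gamma_{\delta^2}(\cdot-u),\qquad
\Phi_1(u)=\frac{h*\gamma_{e^{-2u}}}{K(u)}\otimes\gamma_{\delta^2}(\cdot-u).
$$

The Fourier transforms of their first factors are

$$
\widehat b(t)\exp\big(-e^{-2u}|t|^2/2\big),\qquad\widehat h(t)\exp\big(-e^{-2u}(|t|^2-\tau^2)/2\big).
$$

By these formulas and (12), $\Phi_0$ and $\Phi_1$ extend to entire $L_1$-valued functions of $u$.

On the disc $|u|\le\rho$ we have $|e^{-2u}|\le\sqrt n$. On the support of $\widehat h$ we have $\big||t|^2-\tau^2\big|\le3\tau\le3\sqrt n$. By (12), both first factors have $L_1$ norm at most $n^Ce^{3n/2}$. The second factor has $L_1$ norm $\exp((\operatorname{Im}u)^2/(2\delta^2))\le e^{n/2}$. Hence $\|\Phi_i(u)\|_1\le e^{3n}$ on the disc.

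By Cauchy's estimates, on $[0,\ell]$ each $\Phi_i$ is within $e^{3n}\rho^{-J}\le N^{-2}$ of its Taylor polynomial of degree $J$. By (15), these polynomials contribute nothing to (16). Since $0\le K\le1$, the $L_1$ norm of (16) is at most $5N^{-2}$. Inequality (11) gives (14), which completes the proofs of Theorems 3.1 and 3.4. ∎

### B.7 Proof of Theorem 3.5

The observed density is

$$
f_G(x,v)=\int\gamma_{\phi^2}(x-y)\,\gamma_{\delta^2}(v-u)\,G(dy,du).
$$

Each derivative of order $j$ of the integrand in $(x,v)$ is at most

$$
C_j\exp\big((d+j)u-(v-u)^2/(4\delta^2)\big)
$$

in absolute value. This is bounded over $u\ge0$ when $v$ stays in a bounded set. So we may differentiate under the integral, and all derivatives of $f_G$ are bounded on compact sets, uniformly in $G$. Formula (3) follows from Bayes' rule and the identities

$$
(y-x)\gamma_{\phi^2}(x-y)=\phi^2\nabla_x\gamma_{\phi^2}(x-y),\qquad
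\phi^2\gamma_{\delta^2}(v-u)=e^{2\delta^2-2v}\gamma_{\delta^2}(v-2\delta^2-u).
$$

Let $\chi\in C_c^\infty(\mathbb R^{d+1})$ equal $1$ near $\mathcal K$ and near its translate by $(0,-2\delta^2)$. Put $D=\chi\,(f_{\widehat G}-f_G)$. By (7), for a fixed integer $j\ge\nu/2+1$,

$$
\|D\|_{H^{-j}}\le C\operatorname{MMD}_k(P_{\widehat G},P_G).
$$

The uniform derivative bounds give $\|D\|_{H^J}\le C_J$ for every $J$. Interpolation between these norms, Sobolev embedding and (5) give

$$
\|D\|_{C^1}=O_p(N^{-1/2+\epsilon/2}).
$$

The density $f_G$ is continuous and positive, so it is bounded away from zero on $\mathcal K$. Applying (3) to $G$ and to $\widehat G$ shows that

$$
\sup_{\mathcal K}|\widehat x^{\mathrm{EB}}-\widehat x^*|=O_p(N^{-1/2+\epsilon/2})
$$

for $\epsilon<1$. Squaring and integrating over $\mathcal K$ completes the proof. ∎
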